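\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\PML}{\ensuremath{\mathsf{PML}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pa}{\mathfrak{p}}
\newcommand{\LP}{\mathcal{L}^{\pa}}
\newcommand{\LF}{\mathcal{L}}
\newcommand{\dl}{\lozenge}
\newcommand{\pd}{\blacklozenge}
\newcommand{\op}{{\bigcirc}}
\newcommand{\ST}{\mathit{ST}}

\title{Poison Modal Logic without Saturation or Tilings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poison modal logic (\PML) extends the basic modal language with a modality that marks the state it moves to. Grossi and Rey showed that, over the class of all Kripke models, \PML{} is the fragment of first-order logic invariant under poison bisimulation. We give a short proof of this theorem. It rests on one application of \L{}o\'s's theorem and uses no saturated models. We also simplify their other principal result, the undecidability of satisfiability with three pairs of modalities. A direct translation from first-order logic replaces the tiling construction. It needs only one pair of modalities and covers finite satisfiability too.
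\end{abstract}

\section{Introduction}

An argumentation framework \cite{dung} is a directed graph whose edges record attacks between arguments. A set of arguments is \emph{admissible} if it contains no attack and attacks each of its attackers. Whether a finite framework has a non-empty admissible set is decided by the \emph{Poison Game} \cite{duchet}, in which two players take turns to move along the reversed edges, and the nodes visited by one become forbidden to the other. Grossi and Rey \cite{gr} designed \emph{poison modal logic} (\PML) to reason about this game. They proved that its formulas express exactly the first-order properties invariant under \emph{p-bisimulation} \cite[Th.~5]{gr}, and that its variant $\PML_3$, with three pairs of modalities, is undecidable \cite[Th.~6]{gr}.

\paragraph{Contribution}
Our main aim is a simpler proof of the characterization (Theorem~\ref{th:char}). If a first-order formula has no equivalent in \PML, it separates pairs of models that can match each other's moves for longer and longer. Poisoning commutes with ultraproducts, so the ultraproducts of these models can match each other's moves forever, and the formula still separates them.

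We then reprove undecidability (Theorem~\ref{th:und}). Poisoned states that carry different propositional labels can be told apart, so they can store the values of first-order variables. This gives a translation with one clause for each logical symbol. Its correctness needs no hypothesis on the frame, so no grid has to be axiomatized. Neither proof uses any result of \cite{gr}.

\paragraph{Related work}
The proof of the characterization in \cite{gr} takes the classical route through $\omega$-saturated models \cite[Sec.~2.6]{brv}, as does Carreiro's general treatment of such theorems \cite{carreiro}. The tools we use instead are classical too. Our types are modal normal forms in the style of Fine \cite{fine}. Passing from back-and-forth systems of every finite length to an infinite one is the idea behind Lindstr\"om's theorem \cite{lindstrom}. Rosen \cite{rosen} and Otto \cite{otto} also reduce invariance to a finite depth, for the basic modal language. Their arguments use locality and unravelling, and unravelling does not preserve \PML{} formulas.

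Undecidability with one pair of modalities was left open in \cite{gr}, but it is not new here: it is due to Zaffora Blando, Mierzewski and Areces \cite{zma}. Tilings are the usual source of undecidability for memory logics, the family to which \PML{} belongs \cite{afmm,hoffmann}. We borrow the spy point of Blackburn and Seligman \cite{bs}, and the idea from hybrid logic of letting first-order quantifiers range over its successors \cite{atc,tcf}. The auxiliary states in our model resemble Hoffmann's switch states \cite{hoffmann}. What we add is to let a variable denote a pair of sets of predecessors of a poisoned state. This removes the need for axioms describing the auxiliary states.

\paragraph{Outline}
Section~\ref{sec:prelim} recalls \PML{} and the classical results we use. Section~\ref{sec:expr} proves the characterization and Section~\ref{sec:und} proves undecidability. Section~\ref{sec:concl} compares the proofs with the original ones.

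\section{Preliminaries}\label{sec:prelim}

\subsection{Poison Modal Logic}

Fix atoms $p_0,p_1,\ldots$ and one further atom $\pa$, the \emph{poison atom}. The language $\LP$ is given by
\[
\psi ::= p_i \mid \pa \mid \neg\psi \mid \psi\wedge\psi \mid \dl\psi \mid \pd\psi ,
\]
with the usual abbreviations. A model $\M=(W,R,V)$ consists of a frame $(W,R)$, where $W\neq\emptyset$ and $R\subseteq W^2$, and a valuation $V$ assigning a subset of $W$ to each atom. For $S\subseteq W$, let $\M^S$ be the result of adding $S$ to $V(\pa)$. We use $A,B,C,D$ for pointed models $(\M,w)$. There are two kinds of step between them:
\[
(\M,w)\to_{\dl}(\M,v)
\quad\text{and}\quad
(\M,w)\to_{\pd}(\M^{\{v\}},v),
\qquad\text{whenever } wRv .
\]
Throughout, $\op$ stands for either $\dl$ or $\pd$. Atoms and Boolean connectives are interpreted as usual, and
\[
A\models\op\psi \iff A'\models\psi \text{ for some } A' \text{ with } A\to_{\op}A' .
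\]
Let $\mathfrak{M}^\emptyset$ be the class of pointed models with $V(\pa)=\emptyset$. A formula of $\LP$ is \emph{(finitely) satisfiable} if it holds in a (finite) member of $\mathfrak{M}^\emptyset$. The logic $\PML_k$ has $k$ pairs of modalities, each with its own relation and poison atom. Thus $\PML_1$ is \PML.

A model is also a structure for the first-order language $\LF$ with equality, a binary symbol $R$, and unary symbols $P_i$ and $\mathfrak{P}$ for the atoms. If $\phi(x)\in\LF$ has at most $x$ free, $(\M,w)\models\phi$ means $\M\models\phi[x:=w]$.

\subsection{Two Classical Results}

Fix a non-principal ultrafilter $\mathcal{U}$ on $\mathbb{N}$. A statement holds for \emph{almost all} $n$ if the set of $n$ for which it holds lies in $\mathcal{U}$. The states of the ultraproduct $\prod\M_n$ are the classes $[v_n]$ of sequences of states $v_n\in W_n$, under equality for almost all $n$. The relation and the atoms hold of such classes iff they hold of the $n$-th terms for almost all $n$. For $A_n=(\M_n,w_n)$ we put $\prod A_n=(\prod\M_n,[w_n])$.

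\begin{theorem}[\L{}o\'s; see {\cite[Th.~4.1.9]{ck}}]\label{th:los}
For $\phi(x)\in\LF$, we have $\prod A_n\models\phi$ if and only if $A_n\models\phi$ for almost all $n$.
\end{theorem}

The second result is needed only in Section~\ref{sec:und}.

\begin{theorem}[Kalm\'ar \cite{kalmar}, Trakhtenbrot \cite{trakh}; see also \cite{hdk}]\label{th:fo}
Satisfiability and finite satisfiability are undecidable for first-order sentences whose only non-logical symbol is one binary predicate.
\end{theorem}

\section{Expressivity of \PML}\label{sec:expr}

We first recall the two notions that occur in the characterization.

\subsection{Translation into First-Order Logic}

For a variable $x$ and a finite set $N$ of variables, the translation $\ST^N_x:\LP\to\LF$ of \cite{gr} commutes with $\neg$ and $\wedge$. Its other clauses, with $y\notin N\cup\{x\}$, are
\begin{align*}
\ST^N_x(p_i)&=P_i(x), &
\ST^N_x(\dl\psi)&=\exists y\,\bigl(xRy\wedge \ST^N_y(\psi)\bigr),\\
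\ST^N_x(\pa)&=\mathfrak{P}(x)\vee\bigvee_{z\in N}z=x, &
\ST^N_x(\pd\psi)&=\exists y\,\bigl(xRy\wedge \ST^{N\cup\{y\}}_y(\psi)\bigr).
\end{align*}

\begin{fact}\label{fact:st}
The formulas $\psi$ and $\ST^\emptyset_x(\psi)$ hold in the same pointed models.
\end{fact}
\begin{proof}
We show by induction on $\psi$ that, for all $N$, $x$ and assignments $g$,
\[
\M\models\ST^N_x(\psi)[g]\iff(\M^{g(N)},g(x))\models\psi .
\]
For $\pa$, both sides say that $g(x)\in V(\pa)\cup g(N)$. The other atoms and the Boolean cases are immediate. For the modalities, apply the induction hypothesis to $g'=g[y:=v]$, where $v$ ranges over the successors of $g(x)$, and note that $g'(N)=g(N)$ and $g'(N\cup\{y\})=g(N)\cup\{v\}$.
\end{proof}

\subsection{Poison Bisimulation}

\begin{definition}[p-bisimulation]
A relation $Z$ between pointed models is a p-bisimulation if $AZB$ implies the following, for both choices of $\op$.
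\begin{description}
\item[Atom:] $A$ and $B$ satisfy the same atoms, including $\pa$.
\item[Zig:] If $A\to_{\op}A'$, there is $B'$ with $B\to_{\op}B'$ and $A'ZB'$.
\item[Zag:] If $B\to_{\op}B'$, there is $A'$ with $A\to_{\op}A'$ and $A'ZB'$.
\end{description}
\end{definition}

Pointed models related by some p-bisimulation are \emph{p-bisimilar}.\footnote{Definition~6 of \cite{gr} introduces $Z$ as a relation on states, but its clauses apply $Z$ to pointed models, as do the proofs there. We follow that usage.} A formula is \emph{invariant for p-bisimulation} if p-bisimilar pointed models agree on it.

\subsection{Characterization}

\begin{definition}[Types]
We define finite sets $\Gamma_n\subseteq\LP$ by recursion. An $n$-type is a conjunction, in a fixed order, that contains either $\gamma$ or $\neg\gamma$ for each $\gamma\in\Gamma_n$. The empty conjunction is $\top$. Put
\[
\Gamma_0=\emptyset,\qquad
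\Gamma_{n+1}=\{\pa,p_0,\ldots,p_n\}\cup\{\dl\tau,\ \pd\tau \mid \tau\text{ is an $n$-type}\}.
\]
\end{definition}

There are finitely many $n$-types, and each $A$ satisfies exactly one of them, written $\tau_n(A)$. We write $A\equiv_nB$ if $\tau_n(A)=\tau_n(B)$, that is, if $A$ and $B$ agree on $\Gamma_n$.

The next lemma says that steps in an ultraproduct are taken coordinatewise.

\begin{lemma}\label{lem:steps}
We have $\prod A_n\to_{\op}A'$ if and only if $A'=\prod A'_n$, where each $A'_n$ has the frame of $A_n$, and $A_n\to_{\op}A'_n$ for almost all $n$.
\end{lemma}
\begin{proof}
Let $A_n=(\M_n,w_n)$. For every sequence of states $(v_n)$,
\[
\prod\bigl(\M_n^{\{v_n\}}\bigr)=\Bigl(\prod\M_n\Bigr)^{\{[v_n]\}} ,
\]
because ``$u_n\in V_n(\pa)$ or $u_n=v_n$'' holds for almost all $n$ iff one of its two disjuncts does. So the $\dl$-steps from $\prod A_n$ lead exactly to the models $\prod(\M_n,v_n)$, and the $\pd$-steps exactly to the models $\prod(\M_n^{\{v_n\}},v_n)$, where $w_nR_nv_n$ for almost all $n$. The claim follows, since changing valuations and points on a set of indices that is not in $\mathcal{U}$ leaves an ultraproduct unchanged.
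\end{proof}

\begin{lemma}\label{lem:limit}
If $A_n\equiv_nB_n$ for all $n$, then $\prod A_n$ and $\prod B_n$ are p-bisimilar.
\end{lemma}
\begin{proof}
Let $Z$ consist of the pairs $(\prod C_n,\prod D_n)$ such that $C_n$ has the frame of $A_n$, $D_n$ has the frame of $B_n$, and for some $k\in\mathbb{N}$,
\begin{equation}\label{eq:Z}
n\geq k\ \text{ and }\ C_n\equiv_{n-k}D_n\qquad\text{for almost all }n .
\end{equation}
Taking $k=0$ shows that $Z$ relates $\prod A_n$ to $\prod B_n$. We check the three clauses for a pair satisfying \eqref{eq:Z}.

\fbox{Atom} Each atom lies in $\Gamma_{n-k}$ for all large $n$. So $C_n$ and $D_n$ agree on it for almost all $n$, and hence their ultraproducts agree on it.

\fbox{Zig} Take a step $\prod C_n\to_{\op}\prod C'_n$, written as in Lemma~\ref{lem:steps}. For almost all $n$ we have $n>k$, $C_n\equiv_{n-k}D_n$ and $C_n\to_{\op}C'_n$. For these $n$, the formula $\op\tau_{n-k-1}(C'_n)$ belongs to $\Gamma_{n-k}$ and holds in $C_n$, so it holds in $D_n$. This gives a step $D_n\to_{\op}D'_n$ with $C'_n\equiv_{n-k-1}D'_n$. For the remaining $n$ put $D'_n=D_n$. Then $\prod D_n\to_{\op}\prod D'_n$ by Lemma~\ref{lem:steps}, and $k+1$ witnesses that $Z$ relates $\prod C'_n$ to $\prod D'_n$.

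\fbox{Zag} Exchange the roles of $C$ and $D$.
\end{proof}

\begin{theorem}\label{th:char}
A formula $\phi(x)\in\LF$ is equivalent to $\ST^\emptyset_x(\psi)$ for some $\psi\in\LP$ if and only if it is invariant for p-bisimulation.
\end{theorem}
\begin{proof}
By Fact~\ref{fact:st} we may identify $\psi$ with its translation.

\fbox{Left-to-right} By induction on $\psi$, pointed models related by a p-bisimulation $Z$ agree on $\psi$. The atomic and Boolean cases are immediate. If $AZB$ and $A\to_{\op}A'\models\psi$, then Zig gives $B\to_{\op}B'$ with $A'ZB'$, so $B'\models\psi$ and $B\models\op\psi$. Zag gives the converse.

\fbox{Right-to-left} Let $\phi$ be invariant. For each $n$, it implies the finite disjunction
\[
\psi_n=\bigvee\{\tau_n(A)\mid A\models\phi\},
\]
read as $\bot$ if it is empty. Suppose that no $\psi_n$ implies $\phi$. For each $n$ choose $B_n$ satisfying $\psi_n$ but not $\phi$. By the definition of $\psi_n$, there is $A_n\models\phi$ with $A_n\equiv_nB_n$. Now $\prod A_n$ and $\prod B_n$ are p-bisimilar by Lemma~\ref{lem:limit}, while by Theorem~\ref{th:los} only the first satisfies $\phi$. This contradicts invariance. So $\phi$ is equivalent to some $\psi_n$.
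\end{proof}

\begin{remark}[Unpoisoned models]
The theorem also holds when equivalence and invariance are both restricted to $\mathfrak{M}^\emptyset$. In the last proof, let $A$, $A_n$ and $B_n$ range over this class, which is closed under ultraproducts.
\end{remark}

\section{Undecidability}\label{sec:und}

We now translate in the opposite direction.

\subsection{Translation from First-Order Logic}

Consider first-order formulas with equality, one binary predicate $E$, and variables $x_1,x_2,\ldots$, treating $\forall$ as $\neg\exists\neg$. For $i\geq0$ put
\[
q_i=p_i\wedge\bigwedge_{j<i}\neg p_j,\qquad m_i=q_i\wedge\pa .
\]
No state satisfies two of the $q_i$, and poisoning does not affect them. The formula $m_0$ will identify a spy point, and $m_i$, for $i\geq1$, the state chosen for $x_i$.

\begin{definition}
The translation $\beta\mapsto\beta^*\in\LP$ commutes with $\neg$ and $\wedge$, and
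\begin{align*}
(x_iEx_j)^*&=\dl(\dl m_i\wedge\dl\dl m_j),\\
(x_i=x_j)^*&=\square\bigl((\dl m_i\leftrightarrow\dl m_j)\wedge(\dl\dl m_i\leftrightarrow\dl\dl m_j)\bigr),\\
(\exists x_i\,\beta)^*&=\pd\bigl(q_i\wedge\dl(m_0\wedge\beta^*)\bigr).
\end{align*}
\end{definition}

To see what $\beta^*$ says, take any model $\M$ with $V(\pa)=\emptyset$ and any state $r$ satisfying $q_0$. Write $R^2$ for $R\circ R$. The \emph{profile} of a state $u$ is the pair of sets
\[
\pi(u)=\bigl(\{z\mid rRz,\ zRu\},\ \{z\mid rRz,\ zR^2u\}\bigr).
\]
For $i\geq1$, let $U_i$ be the set of states $u$ that satisfy $q_i$ and have $rRu$ and $uRr$. Let $\D$ be the interpretation in which $x_i$ ranges over the possibly empty set $\Delta_i=\{\pi(u)\mid u\in U_i\}$, equality is equality of pairs, and
\[
(X,Y)\mathrel{E}(X',Y')\iff X\cap Y'\neq\emptyset .
\]
Given a set $I$ of positive integers, call $\beta$ an \emph{$I$-formula} if its free variables have indices in $I$, its quantified variables have indices outside $I$, and no two nested quantifiers bind the same variable.

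\begin{lemma}\label{lem:trans}
Let $\beta$ be an $I$-formula, let $u_i\in U_i$ for $i\in I$, and put $S=\{r\}\cup\{u_i\mid i\in I\}$. Then
\[
(\M^S,r)\models\beta^*\iff\D\models\beta\,[x_i:=\pi(u_i)]_{i\in I}.
\]
\end{lemma}
\begin{proof}
We use induction on $\beta$, the Boolean cases being immediate. In $\M^S$ the formula $m_0$ holds exactly at $r$, and for $i\in I$ the formula $m_i$ holds exactly at $u_i$.

\fbox{Atoms} The two components of $\pi(u_i)$ are therefore the sets of successors of $r$ that satisfy $\dl m_i$ and $\dl\dl m_i$, respectively. So $(x_iEx_j)^*$ says that the first component of $\pi(u_i)$ meets the second component of $\pi(u_j)$, and $(x_i=x_j)^*$ says that $\pi(u_i)=\pi(u_j)$.

\fbox{$\beta=\exists x_j\gamma$} Here $j\notin I$, and $\gamma$ is an $(I\cup\{j\})$-formula. After a $q_j$-state is poisoned, $r$ is still the only $m_0$-state. Hence $(\M^S,r)\models\beta^*$ iff $(\M^{S\cup\{u\}},r)\models\gamma^*$ for some $u\in U_j$. Apply the induction hypothesis with $u_j=u$.
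\end{proof}

\subsection{Undecidability of \PML}

Let $\alpha$ be a sentence in the variables $x_1,\ldots,x_n$, with $n\geq1$. After renaming bound variables, it is an $\emptyset$-formula. So is
\[
\epsilon=\exists x_1\,(x_1=x_1)\wedge\bigwedge_{1\leq i,j\leq n,\ i\neq j}\forall x_i\exists x_j\,(x_i=x_j),
\]
which holds in $\D$ iff $\Delta_1=\cdots=\Delta_n\neq\emptyset$. Put
\[
\psi_\alpha=\pd\bigl(q_0\wedge(\epsilon\wedge\alpha)^*\bigr).
\]

\begin{proposition}\label{prop:red}
The sentence $\alpha$ has a (finite) model if and only if $\psi_\alpha$ is (finitely) satisfiable.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:trans} with $I=\emptyset$, a pointed model $(\M,w)\in\mathfrak{M}^\emptyset$ satisfies $\psi_\alpha$ iff $w$ has a successor $r$ that satisfies $q_0$ and for which $\D\models\epsilon\wedge\alpha$.

\fbox{Right-to-left} For such an $r$, the variables $x_1,\ldots,x_n$ all range over the same non-empty set $\Delta_1$. So $(\Delta_1,E)$ is an ordinary model of $\alpha$. It is finite if $\M$ is.

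\fbox{Left-to-right} Let $(G,E^G)\models\alpha$ and $T=G\times\{1,\ldots,n\}$. Let $W$ be the disjoint union of $\{w,r\}$, $G$ and $T$. Let $R$ consist of the following edges, for $a,b\in G$ and $1\leq i\leq n$:
\[
w\to r,\qquad r\to a\to(a,i),\qquad r\rightleftarrows(a,i),\qquad b\to a\ \text{ if } bE^Ga .
\]
Put $V(p_0)=\{r\}$ and $V(p_i)=G\times\{i\}$ for $1\leq i\leq n$, and make all other atoms false everywhere. Then $U_i=G\times\{i\}$. The successors of $r$ are the elements of $G\cup T$, and the predecessors of $(a,i)$ are $a$ and $r$. Hence
\[
\pi(a,i)=\bigl(\{a\},\ \{b\in G\mid bE^Ga\}\cup T\bigr).
\]
This does not depend on $i$, so $\D\models\epsilon$. Moreover $a\mapsto\pi(a,1)$ is an isomorphism from $(G,E^G)$ onto $(\Delta_1,E)$, so $\D\models\alpha$. Thus $(\M,w)\models\psi_\alpha$, and $\M$ is finite if $G$ is.
\end{proof}

\begin{theorem}\label{th:und}
For every $k\geq1$, and in particular for $k=3$, satisfiability and finite satisfiability for $\PML_k$ are undecidable.
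\end{theorem}
\begin{proof}
The map $\alpha\mapsto\psi_\alpha$ is computable, so Theorem~\ref{th:fo} and Proposition~\ref{prop:red} give the case $k=1$. For larger $k$, write $\psi_\alpha$ with the first pair of modalities and its poison atom. The other relations and poison atoms do not affect its truth.
\end{proof}

\begin{remark}[Failure of the finite model property]
Let $\alpha$ say that $E$ is a strict partial order without maximal elements. Then $\psi_\alpha$ is satisfiable but not finitely satisfiable. This recovers \cite[Prop.~1]{gr}.
\end{remark}

\section{Discussion \& Conclusions}\label{sec:concl}

\subsection{Discussion}

The proof of the characterization in \cite{gr} applies compactness twice and passes to $\omega$-saturated elementary extensions. It also shows that modal equivalence is a p-bisimulation on such models, which requires saturation to survive poisoning. The proof above needs none of these steps. Its bisimulation is written down in \eqref{eq:Z}, and in each coordinate a move is answered by transferring a single formula. Its one external input, \L{}o\'s's theorem, is a direct induction on formulas, and no saturation property of ultraproducts is used.

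The tiling proof in \cite{gr} uses three relations. It must enforce that the successors of a spy point are closed under two of them, and that these two are commuting total functions. A tiling must then be extracted, and the failure of the finite model property takes a separate construction. Here the single induction of Lemma~\ref{lem:trans} and one explicit model give both results, with one relation.\footnote{We cite \cite{zma} for its result only, and have not compared our reduction with the text of its proof.}

\subsection{Conclusions}

Each theorem comes down to one property of poisoning. The characterization holds because poisoning commutes with ultraproducts. Undecidability holds because propositional labels split the poisoned set into any number of named states. Like the original proof, our proof of Theorem~\ref{th:char} gives no bound on the modal depth of the equivalent formula, and it does not settle whether the characterization holds over finite models alone.

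\end{document}
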